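# A Short Convergence Proof for Decentralized Resource Allocation in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the gradient method of Lakshmanan and de Farias for dividing $m$ resources among $n$ agents whose communication links change over time. We give a short proof of their convergence theorem, with the same step size and the same constant in the rate. The nine auxiliary lemmas of the original proof are replaced by one, which applies the Cauchy–Schwarz inequality along a path in a graph of agent–time pairs. The proof also shows that the objective converges to its optimal value when the set of optima is unbounded. The same lemma gives their companion theorem on nondifferentiable utilities, with smaller constants.

**Key words.** resource allocation, decentralized gradient methods, time-varying graphs

**AMS subject classifications.** 90C25, 91B32

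## 1. Introduction

We consider $n\ge2$ agents with concave utilities $f_i:\mathbb R^m\to\mathbb R$, who must divide a vector $B\in\mathbb R^m$ of resources so as to solve

$$
\max_{\lambda_1,\dots,\lambda_n\in\mathbb R^m} f(\lambda)=\frac1n\sum_{i=1}^n f_i(\lambda_i)
\qquad\text{s.t.}\qquad \sum_{i=1}^n\lambda_i=B. \tag{1}
$$

Lakshmanan and de Farias [8] study a method in which each active communication link carries a transfer proportional to the difference between the gradients at its ends. The network may be disconnected at every iteration, provided that the links accumulated over each of a sequence of bounded time windows connect all agents. Their main theorem [8, Theorem 3.1] gives convergence and an explicit rate for utilities with Lipschitz-continuous gradients. A companion result [8, Theorem 3.2] treats nondifferentiable utilities by randomization. We give simpler proofs of both.

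The difficulty is that gradients keep changing while the links of a window appear. We handle it by making one copy of each agent for each iteration of the window. Two copies are joined if they communicate, or if they are consecutive copies of the same agent. This produces a single connected graph. The gain in the objective controls the sum of squared gradient differences over edges of both kinds. A path in this graph therefore bounds the disagreement between any two agents. The path may run backward in time, so the order in which links appear plays no role.

Methods based on gradient differences go back to Ho, Servi, and Suri [7], and Xiao and Boyd [15] study their weights on a fixed graph. For dynamic graphs, the proof in [8] first identifies an extremal connected graph by edge exchanges. It then compares the algorithm with a fictitious update on a spanning tree and concludes by compactness. None of these steps is needed here. The closest later analysis that we know is that of Doan and Olshevsky [2], which builds on [11] and obtains a better dependence on $n$ for a different protocol with $m=1$. It sorts the derivatives, proves that their extremes are monotone, and tracks the first link to cross each cut of the sorted list. Our argument dispenses with this bookkeeping and applies to every $m$. Nonlinear updates for a single resource and strictly convex costs are treated in [3].

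Our ingredients are classical. On a fixed graph, the path estimate underlies the eigenvalue bounds of Landau and Odlyzko [9] and of McKay (see Mohar [10]), and a version of it appears in [11]. Time-expanded graphs go back to Ford and Fulkerson [6]. Bounding a state by the dissipation over a window is familiar from persistence of excitation; see [13] for consensus problems. Convergence in value without bounded level sets is known for centralized descent methods (see, e.g., [14]), and we claim no novelty for the growth argument that yields it. Our contribution is to apply the path estimate to the gradients on the undirected time-expanded graph, which treats connectivity and the motion of the gradients in one step.

Section 2 fixes the communication model, section 3 states the results, and section 4 discusses them. The proofs are in the appendix, where the main theorem occupies only section A.1.

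## 2. Communication between agents

Let $N=\{1,\dots,n\}$. We are given undirected graphs $(N,E(t))$, $t\ge1$, and write $N_i(t)$ for the set of neighbors of $i$ at iteration $t$.

**Assumption 2.1.** *There are integers $\kappa$ and $1=T_1<T_2<\cdots$ such that each window $I_z=\{T_z,\dots,T_{z+1}-1\}$ has at most $\kappa$ elements and each graph $(N,\bigcup_{t\in I_z}E(t))$ is connected.*

In particular, $t\le\kappa z$ for $t\in I_z$. Throughout, $\|\cdot\|$ is the Euclidean norm. Define a symmetric matrix $W_t$, acting on $x=(x_1,\dots,x_n)\in\mathbb R^{nm}$, by

$$
(W_tx)_i=\frac1n\sum_{j\in N_i(t)}(x_i-x_j),
\qquad\text{so that}\qquad
n\,x^TW_tx=\sum_{\{i,j\}\in E(t)}\|x_i-x_j\|^2. \tag{2}
$$

For the complete graph this matrix subtracts the mean of the $x_i$, so it is the orthogonal projection $P$ onto $\{x:\sum_ix_i=0\}$. Adding edges can only increase the quadratic form in (2). Hence the eigenvalues of $W_t$ lie in $[0,1]$, and

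$$
\|W_tx\|^2\le x^TW_tx\le\|x\|^2. \tag{3}
$$

## 3. Decentralized resource allocation

Both algorithms start from a feasible allocation $\lambda^1$.

**Assumption 3.1.** *Problem (1) has an optimal solution $\lambda^*$.*

### 3.1. The differentiable case

**Assumption 3.2.** *Each $f_i$ is differentiable, and $\nabla f_i$ is Lipschitz-continuous with constant $L>0$.*

Let $g^t=(\nabla f_1(\lambda_1^t),\dots,\nabla f_n(\lambda_n^t))$. The update of [8] is

$$
\lambda^{t+1}=\lambda^t+\gamma W_tg^t. \tag{4}
$$

It preserves feasibility, because $\sum_i(W_tx)_i=0$ for every $x$. Progress is measured by $\tilde v^t=Pg^t$, the direction that a complete network would use.

**Theorem 3.1.** *Let Assumptions 2.1, 3.1, and 3.2 hold, and let $\gamma=1/(2L)$. Then*

1. *$f(\lambda^t)$ is nondecreasing in $t$;*
2. *$\|\tilde v^{T_z}\|\to0$;*
3. *for every $p\ge1$,*
$$
\min_{1\le z\le p}\|\tilde v^{T_z}\|^2\le\frac{3Ln^4\kappa\,\big(f(\lambda^*)-f(\lambda^1)\big)}{4p};
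$$
4. *$f(\lambda^t)\to f(\lambda^*)$.*

This is [8, Theorem 3.1], except that part 4 is stated there only for a bounded set of optima.

### 3.2. The nondifferentiable case

We now replace Assumption 3.2 by the following.

**Assumption 3.3.** *For some $L>0$, every subgradient $v$ of every $f_i$ satisfies $\|v\|_1\le L$.*

Write $\nabla f_i(x)$ for any choice of subgradient at $x$. Fix $\epsilon>0$ and put

$$
\sigma=\frac{\sqrt2\,\epsilon}{\sqrt{\pi\log(m+1)}},\qquad M=\frac{L\sqrt{\log(m+1)}}{\epsilon}.
$$

Let $Z\in\mathbb R^m$ have independent centered normal coordinates with standard deviation $\sigma$. (In [8], $\sigma$ is called the variance but is used as the standard deviation.) Define $\hat f_i(x)=\mathrm E f_i(x+Z)$ and $\hat f(\lambda)=\frac1n\sum_i\hat f_i(\lambda_i)$. The next lemma is [8, Lemma 3.3] with $1.6$ in place of $2.8$. Such estimates are now standard [4], and we include a proof for completeness.

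**Lemma 3.1.** *Under Assumption 3.3,*

1. *$\hat f_i$ is concave and differentiable, and $\nabla\hat f_i(x)=\mathrm E\nabla f_i(x+Z)$;*
2. *$f_i-1.6\epsilon L\le\hat f_i\le f_i$;*
3. *$\nabla\hat f_i$ is Lipschitz-continuous with constant $M$.*

With independent copies $Z_i^t$ of $Z$, the randomized update of [8] is

$$
\lambda^{t+1}=\lambda^t+\gamma_tW_th^t,\qquad h_i^t=\nabla f_i(\lambda_i^t+Z_i^t). \tag{5}
$$

It also preserves feasibility. In this setting we write $g_i^t=\nabla\hat f_i(\lambda_i^t)$ and, as before, $\tilde v^t=Pg^t$.

**Assumption 3.4.** *We have $\gamma_t=\beta_t/(2M)$, where $\beta_t\in[0,1]$ is nonincreasing, $\sum_t\beta_t=\infty$, and $\sum_t\beta_t^2<\infty$.*

**Theorem 3.2.** *Let Assumptions 2.1, 3.1, 3.3, and 3.4 hold. Then*

1. *$\|\tilde v^t\|\to0$ with probability 1;*
2. *for every $p\ge1$,*
$$
\min_{1\le z\le p}\mathrm E\|\tilde v^{T_z}\|^2\le
\frac{n^4\kappa\Big[3M\big(f(\lambda^*)-f(\lambda^1)+1.6\epsilon L\big)+\frac12L^2\sum_{t=1}^{\kappa p}\beta_t^2\Big]}{4\sum_{z=1}^p\beta_{\kappa z}};
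$$
3. *with probability 1, $\liminf_t f(\lambda^t)\ge f(\lambda^*)-1.6\epsilon L$, and $f(\lambda^t)$ converges if the set of optima of (1) is bounded.*

This implies [8, Theorem 3.2]. That theorem has $2.8$ in place of $1.6$, $4$ in place of $\frac12$, and $\sum_{z=2}^{p+1}\beta_{\kappa z}$ in the denominator, and it assumes bounded optima for all of part 3.

## 4. Discussion

The proofs below bypass two steps of [8] that need further justification. The proof of Lemma A.9 there treats one endpoint of each tree edge as unchanged until that edge appears. This can fail, for example when $n=4$, $E(1)=\{\{1,2\},\{3,4\}\}$, and $E(2)=\{\{2,3\}\}$. Our argument lets both endpoints move. Also, the randomized analysis in [8] infers $a_t\to0$ for a nonnegative sequence from $\sum_t\gamma_ta_t<\infty$ and $\sum_t\gamma_t=\infty$. These conditions alone give only $\liminf_t a_t=0$. We instead prove convergence of the smoothed objective first and deduce that of $\tilde v^t$.

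We have kept the original constant in Theorem 3.1 because it comes from the plainest form of the argument. Weighting the two kinds of edges differently improves $n^4\kappa$ to $n^3(n+2\kappa-3)$; see Remark A.1.

## Appendix A. Proofs

We use the descent lemma [1]: if $\nabla F$ is Lipschitz-continuous with constant $K$, then $F(x+u)\ge F(x)+\nabla F(x)^Tu-\frac K2\|u\|^2$. We apply it to $F=nf$ with $K=L$, and later to $F=n\hat f$ with $K=M$. In both cases $\nabla F(\lambda^t)=g^t$.

### A.1. The differentiable case

**Lemma A.1.** *Under Assumption 2.1, every sequence $x^t\in\mathbb R^{nm}$ satisfies, for every $z$,*

$$
\|Px^{T_z}\|^2\le\frac{n^2\kappa}{4}\sum_{t\in I_z}\Big(n\,(x^t)^TW_tx^t+\|x^{t+1}-x^t\|^2\Big).
$$

*Proof.* Both sides are sums over the $m$ resources, so we may take $m=1$. Let $S$ be the sum on the right.

Form a graph $H$ on $N\times I_z$ by joining $(i,t)$ to $(j,t)$ when $\{i,j\}\in E(t)$, and to $(i,t+1)$ when $t+1\in I_z$. The copies of each agent form a path, so $H$ is connected by Assumption 2.1. Give the vertex $(i,t)$ the value $x_i^t$. By (2), the squared differences across the edges of $H$ sum to at most $S$.

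Let $a=\max_ix_i^{T_z}$ and $b=\min_ix_i^{T_z}$. A simple path in $H$ between vertices with these values has fewer than $n\kappa$ edges, so $(a-b)^2\le n\kappa S$ by the Cauchy–Schwarz inequality. Since the mean minimizes the sum of squared deviations,

$$
\|Px^{T_z}\|^2\le\sum_{i=1}^n\Big(x_i^{T_z}-\frac{a+b}2\Big)^2\le\frac n4(a-b)^2\le\frac{n^2\kappa}4S.\qquad\square
$$

*Proof of 1 of Theorem 3.1.* Put $d_t=(g^t)^TW_tg^t\ge0$. By (3), $\|\lambda^{t+1}-\lambda^t\|^2\le\gamma^2d_t$. The descent lemma then gives

$$
n\big(f(\lambda^{t+1})-f(\lambda^t)\big)\ge\gamma d_t-\frac L2\gamma^2d_t=\frac{3d_t}{8L}\ge0. \tag{6}
$$

*Proof of 2 and 3 of Theorem 3.1.* Since $n\ge2$, we have $\|g^{t+1}-g^t\|^2\le L^2\gamma^2d_t=d_t/4\le nd_t/8$. Lemma A.1 with $x^t=g^t$, followed by (6), yields

$$
\|\tilde v^{T_z}\|^2\le\frac{n^2\kappa}4\cdot\frac{9n}8\sum_{t\in I_z}d_t
\le\frac{3Ln^4\kappa}4\big(f(\lambda^{T_{z+1}})-f(\lambda^{T_z})\big).
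$$

Summing over $z$ gives

$$
\sum_{z=1}^\infty\|\tilde v^{T_z}\|^2\le\frac{3Ln^4\kappa}4\big(f(\lambda^*)-f(\lambda^1)\big), \tag{7}
$$

which implies both claims.

*Proof of 4 of Theorem 3.1.* By (6), $\sum_td_t<\infty$. Hence, for some constant $C>0$,

$$
\|\lambda^*-\lambda^t\|\le\|\lambda^*-\lambda^1\|+\gamma\Big(t\sum_{s<t}d_s\Big)^{1/2}\le C\sqrt t.
$$

By concavity, and because $P(\lambda^*-\lambda^t)=\lambda^*-\lambda^t$,

$$
n\big(f(\lambda^*)-f(\lambda^t)\big)\le(g^t)^T(\lambda^*-\lambda^t)=(\tilde v^t)^T(\lambda^*-\lambda^t)\le C\sqrt t\,\|\tilde v^t\|. \tag{8}
$$

The left side is nonnegative and nonincreasing. If its limit were $\delta>0$, then $\|\tilde v^{T_z}\|^2\ge\delta^2/(C^2\kappa z)$ for all $z$, contradicting (7). $\square$

**Remark A.1.** The graph $H$ has a spanning tree consisting of $n-1$ communication edges and all the edges between consecutive copies, of which there are at most $n(\kappa-1)$. Take the path in this tree, and apply the Cauchy–Schwarz inequality with weights $1$ and $n/2$ on the two kinds of edges. This gives

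$$
(a-b)^2\le(n+2\kappa-3)\sum_{t\in I_z}\Big(n\,(x^t)^TW_tx^t+\frac n2\|x^{t+1}-x^t\|^2\Big).
$$

For $x^t=g^t$, after summing over resources, the summand is still at most $9nd_t/8$. Thus (7) holds with $n^3(n+2\kappa-3)$ in place of $n^4\kappa$.

### A.2. The nondifferentiable case

*Proof of 1 of Lemma 3.1.* Averaging preserves concavity. Assumption 3.3 gives $|f_i(x)-f_i(y)|\le L\|x-y\|_\infty$. So $f_i$ is differentiable almost everywhere, and the gradient formula follows by dominated convergence.

*Proof of 2 of Lemma 3.1.* Jensen's inequality and the Lipschitz bound give $0\le f_i-\hat f_i\le L\,\mathrm E\|Z\|_\infty$. For $\theta>0$,

$$
e^{\theta\mathrm E\|Z\|_\infty}\le\mathrm Ee^{\theta\|Z\|_\infty}\le2m\,e^{\theta^2\sigma^2/2}\le(m+1)^2e^{\theta^2\sigma^2/2}.
$$

Taking $\theta=2\sqrt{\log(m+1)}/\sigma$ gives $\mathrm E\|Z\|_\infty\le2\sigma\sqrt{\log(m+1)}=2\sqrt{2/\pi}\,\epsilon<1.6\epsilon$.

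*Proof of 3 of Lemma 3.1.* We have $\nabla\hat f_i(x)=\int\nabla f_i(y)\varphi(y-x)\,dy$, where $\varphi$ is the density of $Z$. As $\nabla f_i$ is bounded, we may differentiate under the integral. The derivative along a unit vector $u$ is $\sigma^{-2}\mathrm E[(u^TZ)\nabla f_i(x+Z)]$. Its norm is at most $L\sigma^{-2}\mathrm E|u^TZ|=L\sqrt{2/\pi}/\sigma=M$. $\square$

*Proof of Theorem 3.2.* We repeat the argument of section A.1 in expectation. Let $\mathrm E_t$ denote expectation given the perturbations before iteration $t$. The noise $\xi^t=h^t-g^t$ satisfies $\mathrm E_t\xi^t=0$ and $\mathrm E_t\|\xi^t\|^2\le\mathrm E_t\|h^t\|^2\le nL^2$. With $d_t=(g^t)^TW_tg^t$, inequality (3) gives

$$
\mathrm E_t\|\lambda^{t+1}-\lambda^t\|^2\le\gamma_t^2(d_t+nL^2). \tag{9}
$$

Let $\hat f^*$ be the supremum of $\hat f$ over feasible allocations, and put $e_t=\hat f^*-\hat f(\lambda^t)\ge0$. By Lemma 3.1,

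$$
f(\lambda^*)-1.6\epsilon L\le\hat f^*\le f(\lambda^*),\qquad e_1\le f(\lambda^*)-f(\lambda^1)+1.6\epsilon L. \tag{10}
$$

The descent lemma, (9), and $\beta_t\le1$ give

$$
\mathrm E_te_{t+1}\le e_t-\frac{3\beta_td_t}{8Mn}+\frac{L^2\beta_t^2}{8M}. \tag{11}
$$

Writing $S_p=\sum_{t\le\kappa p}\beta_t^2$, we take expectations and sum to obtain

$$
\sum_{t\le\kappa p}\beta_t\,\mathrm Ed_t\le\frac n3\big(8Me_1+L^2S_p\big). \tag{12}
$$

*Proof of 2 of Theorem 3.2.* By (9) and $n\ge2$,

$$
\mathrm E\|g^{t+1}-g^t\|^2\le\frac{\beta_t^2}4(\mathrm Ed_t+nL^2)\le\frac n8\big(\mathrm Ed_t+nL^2\beta_t^2\big).
$$

For $t\in I_z$ we have $\beta_{\kappa z}\le\beta_t\le1$. Hence Lemma A.1 and (12) give

$$
\sum_{z=1}^p\beta_{\kappa z}\mathrm E\|\tilde v^{T_z}\|^2
\le\frac{n^2\kappa}4\sum_{t\le\kappa p}\Big(\frac{9n}8\beta_t\mathrm Ed_t+\frac{n^2L^2}8\beta_t^2\Big)
\le\frac{n^4\kappa}4\Big(3Me_1+\frac12L^2S_p\Big). \tag{13}
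$$

Together with (10), this proves the claim.

*Proof of 1 of Theorem 3.2.* By (11), $e_t+\frac{L^2}{8M}\sum_{s\ge t}\beta_s^2$ is a nonnegative supermartingale. Every such process converges with probability 1 [5], so $e_t$ has an almost sure limit $e_\infty\ge0$. We show that $e_\infty=0$.

Put $\Gamma_z=\sum_{t\le\kappa z}\beta_t$, and write

$$
\lambda^{T_z}-\lambda^1=\sum_{t<T_z}\gamma_tW_tg^t+\sum_{t<T_z}\gamma_tW_t\xi^t.
$$

By the Cauchy–Schwarz inequality, (3), and (12), the first sum has mean square at most $(\sum_{t<T_z}\gamma_t)(\sum_t\gamma_t\mathrm Ed_t)=O(\Gamma_z)$. The terms of the second sum are martingale differences, so its mean square is at most $nL^2\sum_t\gamma_t^2<\infty$. Thus each feasible $\lambda$ satisfies $\mathrm E\|\lambda-\lambda^{T_z}\|^2\le C_\lambda\Gamma_z$ for some constant $C_\lambda$. As in (8),

$$
n\big(\hat f(\lambda)-\mathrm E\hat f(\lambda^{T_z})\big)\le\mathrm E\big[(\tilde v^{T_z})^T(\lambda-\lambda^{T_z})\big]\le\big(C_\lambda\Gamma_z\,\mathrm E\|\tilde v^{T_z}\|^2\big)^{1/2}. \tag{14}
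$$

The series $\sum_z\beta_{\kappa z}/\Gamma_z$ diverges, because $\Gamma_z\to\infty$ and

$$
\frac{\kappa\beta_{\kappa z}}{\Gamma_z}\ge\frac{\Gamma_{z+1}-\Gamma_z}{\Gamma_z}\ge\log\frac{\Gamma_{z+1}}{\Gamma_z}.
$$

Since (13) is bounded in $p$, it follows that $\liminf_z\Gamma_z\mathrm E\|\tilde v^{T_z}\|^2=0$. As $\lambda$ was arbitrary, (14) gives $\liminf_z\mathrm Ee_{T_z}=0$. Fatou's lemma now shows that $e_\infty=0$ with probability 1.

Finally, $\lambda^t+\tilde v^t/M$ is feasible and $(g^t)^T\tilde v^t=\|\tilde v^t\|^2$. The descent lemma therefore gives $\|\tilde v^t\|^2\le2Mn\,e_t$, which tends to $0$ with probability 1.

*Proof of 3 of Theorem 3.2.* With probability 1 we have $f(\lambda^t)\ge\hat f(\lambda^t)\to\hat f^*$, so the lower bound follows from (10).

Suppose that the set of optima of (1) is bounded. If a closed proper concave function has one nonempty bounded superlevel set, then all its superlevel sets are bounded [12, Corollary 8.7.1]. Apply this to $f$ restricted to the feasible set. Since $\hat f\le f$, the feasible superlevel sets of $\hat f$ are compact, and $\hat f$ has a feasible maximizer $\hat\lambda$.

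This maximizer is unique. Indeed, $\hat f$ is real analytic, being the Gaussian convolution of a Lipschitz function. Two maximizers would make it constant on a segment, and hence on a whole feasible line, contradicting compactness. Therefore $e_t\to0$ forces $\lambda^t\to\hat\lambda$, and $f(\lambda^t)\to f(\hat\lambda)$ with probability 1. $\square$
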